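# No Fixed Alphabet Size Is Rate-Optimal for Controlled Synchronization of Passifiable Lurie Systems with Unknown Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Master–slave synchronization of passifiable Lurie systems is studied for a channel that carries one symbol per sampling period, the period being a design parameter. As in the binary scheme of Fradkov, Andrievsky and Evans, the nonlinearity is known only through its Lipschitz constant $L$, and the error bound must be uniform in the initial state of the master. It is shown that for every $N\ge2$ there are systems of order $N+1$ on which a coder with $N+1$ symbols beats all coders with at most $N$ symbols by an arbitrarily large factor in bit rate. The lower bound allows unlimited memory and arbitrary control waveforms. For a third-order family with instability rate $\mu\to0$, the minimal rate of binary coding is found to be $(1+o(1))(18L\mu^2/\pi^4)^{1/3}$, and the sign coder with a pulse decoder attains it. Three symbols need only $O(\mu)$ bits per second.

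## I. Introduction

A channel of given capacity can carry short words often or long words rarely. For a known linear plant the choice does not affect the minimal stabilizing rate, since a long word can be spread over several samples. That rate is the sum of the unstable eigenvalues divided by $\ln 2$ (the Data Rate Theorem [5, 6]; see [7] for the exact number of symbols under unbounded noise).

Where the choice does matter, earlier results favor short words. Li and Baillieul found binary control to be the most robust one for scalar plants under a fluctuating data rate [8], and went on to multidimensional designs [9]. Fradkov, Andrievsky and Evans showed that binary coding is optimal for observer-based synchronization within a class of coders with one-step memory [3]. They then used the sign coder for controlled synchronization of passifiable Lurie systems, and obtained exponential convergence at sufficiently high rates [1]; see also [2, 4]. Remark 6 of [1] leaves open whether binary coding remains optimal there.

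The closest lower bounds concern uncertain linear plants. Okano and Ishii [10] showed, for discrete-time plants and a structured class of coders, that uncertainty can raise the necessary rate above that of the worst known plant. Berger and Jungers [11] showed that unknown switching of the input matrix can make every finite rate insufficient. We know of no result that separates alphabet sizes by an unbounded factor when the sampling period is free and the coders are arbitrary.

This paper gives such a separation under the assumptions of [1], where the design uses only the Lipschitz constant of the nonlinearity and the initial state of the master is unrestricted. The rate of the best binary scheme can be lowered by an arbitrarily large factor by adding one symbol. The same holds for every other alphabet size.

The mechanism is as follows. During a long sampling interval the unknown slope of the nonlinearity can turn a $d$-dimensional error in almost any direction while hardly shortening it. By the Borsuk–Ulam theorem, $d$ symbols cannot then reduce the diameter of the set of possible errors. Memory does not help, because the error can be turned again before the next symbol is sent.

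Section II describes the systems and Section III the coding procedures. The separation theorem is proved in Section IV. Section V gives the exact asymptotics of binary coding in a third-order example. Four lemmas are proved in the Appendices.

## II. Description of the master–slave system

The master and the slave are
$$\dot x=Ax+B\varphi(y_1),\quad y_1=Cx,\qquad \dot z=Az+B\varphi(y_2)+Bu,\quad y_2=Cz,\tag{1}$$
with $x,z\in\mathbb R^n$ and scalar $y_1,y_2,u$. Put $e=x-z$ and $\varepsilon=Ce$. Norms are Euclidean. The assumptions of [1] are:

**A1.** $|\varphi(y)-\varphi(y')|\le L|y-y'|$ for all $y,y'$.

**A2.** The polynomial $\beta(\lambda)=\det(\lambda I-A)\,C(\lambda I-A)^{-1}B$ is Hurwitz, of degree $n-1$, with positive coefficients.

Assumption A2 is the hyper-minimum-phase condition, which expresses passifiability of the linear part [12].

We construct a family of such systems of order $n=d+1$, where $d\ge2$. Let $m=\lfloor d/2\rfloor$, and fix rationally independent positive numbers $\omega_1=1,\omega_2,\dots,\omega_m$. Put
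$$S_o=\operatorname{diag}_{1\le j\le m}\begin{pmatrix}0&-\omega_j\\ \omega_j&0\end{pmatrix},\qquad b_o=(1,0,\dots,1,0)^T.$$
For even $d$ let $S=S_o$ and $b=b_o$. For odd $d$ let $S=\operatorname{diag}(S_o,0)$ and $b=(b_o^T,\sigma)^T$, where $\sigma>0$ is small. The matrix $S$ is skew-symmetric, $(S,b)$ is controllable and $(b^T,S)$ is observable. By LaSalle's principle, $S-Kbb^T$ is Hurwitz for every $K>0$.

Write $b^T(\lambda I-S)^{-1}b=\beta_0(\lambda)/\det(\lambda I-S)$. The real part of this function has the sign of $\operatorname{Re}\lambda$, so all roots of $\beta_0$ lie on the imaginary axis. By observability, for each $\mu>0$ there is a unique vector $b_\mu$ with
$$b^T(\lambda I-S)^{-1}b_\mu=\beta_0(\lambda+2\mu)/\det(\lambda I-S).$$
It satisfies $b_\mu=b+O(\mu)$ and $b^Tb_\mu=|b|^2$. With $\gamma=7L|b|^2$, define
$$A_+=\begin{pmatrix}S+\mu I&0\\0&-\gamma\end{pmatrix},\quad B=\begin{pmatrix}b_\mu\\0\end{pmatrix},\quad C=(b^T,1),\quad A=A_+-LBC.\tag{2}$$
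Output feedback does not change $\beta$. Hence $\beta(\lambda)=(\lambda+\gamma)\beta_0(\lambda+\mu)$, and A2 holds.

By A1, along any solution $\varphi(y_1)-\varphi(y_2)=(L-w(t))\varepsilon$ with a measurable *gain* $w(t)\in[0,2L]$. Writing $e=(\xi,\chi)\in\mathbb R^d\times\mathbb R$, we obtain
$$\dot\xi=(S+\mu I)\xi-b_\mu(w\varepsilon+u),\qquad \dot\chi=-\gamma\chi,\qquad \varepsilon=b^T\xi+\chi.\tag{3}$$
We denote by $\Phi_w$ the transition matrix over one sampling period of the free equation
$$\dot\xi=(S+\mu I-w\,b_\mu b^T)\xi.\tag{4}$$

## III. Coding procedures

An *$N$-ary scheme* with sampling time $T$ sends one of $N$ symbols at each instant $t_k=kT$. The symbol $s_k$ is an arbitrary function of the record of $\varepsilon$ on $[0,t_k]$. The control on $[t_k,t_{k+1})$ is an arbitrary integrable function determined by $s_0,\dots,s_k$. The scheme is *synchronizing* if there are $H,\eta>0$ such that
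$$|e(t)|\le H\exp(-\eta t),\qquad t\ge0,\tag{5}$$
for all $\varphi$ satisfying A1, all $x(0)$, and all $|e(0)|\le1$. This is the type of guarantee given in Theorem 1 of [1].

Let $R_N$ be the infimum of the rate $T^{-1}\log_2N$ over all synchronizing $N$-ary schemes. Symbols may be left unused, so $R_N\le R_2\log_2N$. The question is whether any converse inequality holds.

Two schemes will be used for (2). Both employ the time-based zoom of [1], $M[k]=M_0\rho^k$, with $\rho=1-\mu$.

*Covering scheme.* Let $r_N$ be the least radius of $N$ equal balls that cover the unit ball of $\mathbb R^d$. Their centers $v_1,\dots,v_N$ may be taken in the unit ball. The coder runs the standard reduced-order observer
$$\dot{\hat\zeta}=\Pi(S+\mu I)\hat\xi,\qquad \hat\xi=\hat\zeta+b_\mu\varepsilon/|b|^2,\qquad \hat\zeta(0)=0,$$
where $\Pi=I-b_\mu b^T/|b|^2$. It sends the index $i$ of the center nearest to $\hat\xi(t_k)/M[k]$. The decoder applies
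$$u(t)=Kb^T\bar\xi(t),\qquad \bar\xi(t)=M[k]\exp\big((S+\mu I-Kb_\mu b^T)(t-t_k)\big)v_i.\tag{6}$$
Thus it replays the control that the feedback $u=K\varepsilon$ would generate, with $w=0$, from the transmitted center.

*Pulse scheme.* The coder is that of [1], $s_k=\operatorname{sign}\varepsilon(t_k)$. The decoder applies
$$u(t)=\kappa\mu^{-1}M[k]s_k\quad\text{on }[t_k,t_k+\mu),\tag{7}$$
and $u=0$ during the rest of the period.

It remains to choose $M_0$. Since $\Pi b_\mu=0$, the observer error $\tilde\zeta=\hat\zeta-\Pi\xi\in\ker b^T$ obeys
$$\dot{\tilde\zeta}=\Pi(S+\mu I)\big(\tilde\zeta+b_\mu\chi/|b|^2\big).$$
The restriction of $\Pi(S+\mu I)$ to $\ker b^T$ is the matrix of the zero dynamics. Its eigenvalues are the roots of $\beta_0(\lambda+\mu)$, which have real part $-\mu$. So $\hat\xi-\xi$ and $\chi$ decay at least as $\exp(-\mu t/2)$, whatever $w$ and $u$ are.

We shall have $\mu$ small and $T\ge4$, so that $\exp(-\mu T/2)\le\rho$. We choose $M_0\ge1$, depending on $\mu$ and $T$, so large that for every $k$ the following are at most $\mu M[k]$:

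- the values $|\hat\xi(t_k)-\xi(t_k)|$ and $|\chi(t_k)|$;
- the norm of the contribution that $\chi$ makes to $\xi(t_{k+1})$ during $[t_k,t_{k+1}]$ in the linear equation (3).

In both schemes $|u|$ is bounded by a constant multiple of $M[k]$. Hence (5) follows once the sequence $\xi(t_k)/M[k]$ is shown to be uniformly bounded.

## IV. Evaluation of the minimal transmission rate

**Theorem 1.** *Consider system (1), (2) with $d$, $L$, $\sigma$ fixed, and let $\mu\to0$.*

*(a) If $N\ge d+1$, then*
$$\frac d{\ln2}\le\liminf\frac{R_N}\mu\le\limsup\frac{R_N}\mu\le\frac{\log_2N}{\ln(1/r_N)}.$$
*The right-hand side is finite, depends only on $d$ and $N$, and tends to $d/\ln2$ as $N\to\infty$.*

*(b) If $d$ is even and $2\le N\le d$, then $\liminf\mu^{-2/3}R_N>0$.*

*(c) If $d$ is odd, $L\ge2$, $\sigma$ is small enough and $2\le N\le d$, then $\liminf R_N/\mu\ge c/\sigma^2$, where $c>0$ does not depend on $\sigma$.*

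*The lower bounds remain valid if the coder observes the whole past of $x$ and $z$, and if $\eta=0$ is allowed in (5).*

**Corollary.** *For all $N\ge2$, $L>0$ and $Q>0$ there is a linear part of order $N+1$ satisfying A2 for which*
$$\min(R_2,\dots,R_N)>Q\,R_{N+1}>0.$$

To obtain the Corollary, take $d=N$, then $\sigma$ small if $d$ is odd, then $\mu$ small. Rescaling $B$ converts any value of $L$ into any other.

*Proof of Theorem 1.*

**Step 1. Lower bound in (a).** This is the usual volume argument. Take $\varphi(y)=Ly$, $x(0)=0$ and $\chi(0)=0$. At most $N^k$ different controls occur on $[0,t_k)$. Each of them gives $|\xi(t_k)|\le H$ on at most a fraction $H^d\exp(-d\mu t_k)$ of the unit ball of initial errors. Letting $k\to\infty$ yields $\ln N\ge d\mu T$.

**Step 2. Upper bound in (a).** Fix $0<\Theta<\ln(1/r_N)$ and put $T=\Theta/\mu$. Fix $K$ so large that $\exp(2\Theta)(r_N^2+2L/K)<1$, and use the covering scheme.

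For $\mu=0$ the model in (6) is exponentially stable and satisfies $\frac d{dt}|\bar\xi|^2=-2K(b^T\bar\xi)^2$. By continuity, for small $\mu$,
$$\int_{t_k}^{t_{k+1}}(b^T\bar\xi)^2dt\le M[k]^2/K,\qquad |\bar\xi(t_{k+1}-0)|=o(1)M[k].$$

Suppose that $|\xi(t_k)|\le M[k]$, and put $f=\xi-\bar\xi$. Then $|f(t_k)|\le(r_N+2\mu)M[k]$. Apart from the contribution of $\chi$, which has already been bounded,
$$\dot f=(S+\mu I)f-w\,b_\mu b^T(f+\bar\xi).$$
For real $\alpha,\alpha'$ we have $-2w\alpha\alpha'\le L(\alpha-\alpha')^2$. With $\alpha=b_\mu^Tf$ and $\alpha'=b^T(f+\bar\xi)$ this gives
$$\tfrac d{dt}|f|^2\le\big(2\mu+2L|b_\mu-b|^2\big)|f|^2+2L(b^T\bar\xi)^2.$$
Since $|b_\mu-b|^2T=O(\mu)$, we get for small $\mu$
$$|\xi(t_{k+1})|\le\Big(\exp(\Theta)\sqrt{r_N^2+2L/K}+o(1)\Big)M[k]\le M[k+1].$$
So the scheme is synchronizing, at rate $\mu\log_2N/\Theta$.

The vertices $a_i$ of a regular simplex inscribed in the unit sphere satisfy $\max_i a_i^T\xi\ge|\xi|/d$. The centers $a_i/d$ therefore give $r_N\le r_{d+1}\le\sqrt{1-d^{-2}}<1$. The limit as $N\to\infty$ follows from the volume estimates $N^{-1/d}\le r_N\le2/(N^{1/d}-1)$.

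**Step 3. An obstruction for $N\le d$.** Appendix C defines a class of piecewise continuous gains on $[0,T]$, called *blocks*. They vanish on $[0,1]$, and any finite sequence of them can be produced by a static nonlinearity. Suppose that
$$\text{for all unit }g,v\in\mathbb R^d\text{ there is a block }w\text{ with }|v^T\Phi_wg|>1.\tag{8}$$
We show that no scheme with $N\le d$ and this $T$ can guarantee $|e(t)|\le H$, even if its coder observes $x$ and $z$.

Assume that some scheme does. By compactness there are $q>1$ and a finite set $\mathcal W$ of blocks such that $\max_{w\in\mathcal W}|v^T\Phi_wg|\ge q$ for all unit $g,v$. Fix an integer $J>4H/(q-1)$. Fix also a finite subset $E$ of the unit ball of $\mathbb R^d$ whose width in every direction is at least 1.

A *history of length $k$* is a tuple $(\xi(0),w_0,\dots,w_{k-1})\in E\times\mathcal W^k$. To each history of length $J$ attach the closed-loop solution with $e(0)=(\xi(0),0)$ and with $\varphi$, $x(0)$ given by Lemma 3(ii). The parameter $Y$ of that lemma is the same for all histories. On all these solutions $\chi\equiv0$ and $|\varepsilon|\le|b|H$. Put
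$$h=2|b|H\exp(\gamma JT)/Y.$$
Within $[0,JT]$ the output $y_1$ decreases by at least $|b|H$ in time $h$. For large $Y$ this has two consequences.

*Causality.* The solution on $[0,t_k]$, and hence $s_0,\dots,s_k$, depends only on the initial history of length $k$. Indeed, let $h\le1$, and let two histories agree up to length $k<J$. Their concatenated blocks agree on $[0,t_k+1]$. So the two masters agree on this interval, and the two nonlinearities agree on $[y_1(t_k+1),\infty)$. Up to time $t_k$ both slave outputs stay in this half-line. Uniqueness of solutions, applied period by period, proves the assertion.

*Approximate linearity.* Let $w$ be the concatenation of the blocks, extended by zero. The actual gain $\tilde w(t)$ in (3) is the mean of $L-\varphi'$ between $y_2(t)$ and $y_1(t)$; where $\varepsilon(t)=0$ we take $\tilde w(t)=w(t)$. It lies between the infimum and the supremum of $w$ on $[t-h,t+h]$. There are finitely many concatenations, all piecewise continuous, so $\int_0^{JT}|\tilde w-w|\,dt\to0$ uniformly as $Y\to\infty$. For large $Y$, variation of constants gives
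$$\big|\xi(t_{k+1})-\Phi_{w_k}\xi(t_k)-\Gamma_k\big|\le(q-1)/4,\tag{9}$$
where $\Gamma_k$ depends only on $w_k$ and on the control on $[t_k,t_{k+1})$.

We claim that for each $k\le J$ there are two histories of length $k$ that produce the same symbols $s_0,\dots,s_k$ and whose states $\xi(t_k)$ are at distance
$$D_k\ge1+k(q-1)/2.$$
For $k=0$, color $E$ by $s_0$ and apply Lemma 1.

Given such a pair for $k<J$, let $g$ be the difference of its states. Extend each of the two histories by each $w\in\mathcal W$. All these extensions receive the same control on $[t_k,t_{k+1})$. By (9), the two extensions by a given $w$ end at points whose difference is within $(q-1)/2$ of $\Phi_wg$. So the family of all end points has, in every direction, width at least
$$qD_k-(q-1)/2\ge D_k+(q-1)/2.$$
Color the extensions by $s_{k+1}$. Lemma 1 provides the required pair for $k+1$.

Thus $D_J>2H$, which contradicts $|e|\le H$.

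**Step 4. Verification of (8).** Let $\delta$ be of order $\mu^{1/3}$, and put $\tau_0=2+(2/\gamma)\ln(1/\mu)$. Given unit vectors $g,v$, take the gain $w^0$ of Lemma 2 with initial time $\tau_0$, initial vector $g$ and target $\exp(-ST)v$. Let $\tau$ be its duration. If $\tau_0+\tau\le T$, extend $w^0$ by zero to $[0,T]$, and turn it into a block $w$ by Lemma 3(i).

In the variable $f=\exp(-(S+\mu I)t)\xi$, equation (4) becomes
$$\dot f=-w\exp(-St)\,b_\mu b^T\exp(St)f.$$
Its coefficient matrix differs from that of equation (13) with gain $w^0$ by $O(\mu+\mu\int w^0)=O(\mu/\delta)$ in the $L^1$ norm. Solutions of (13) do not grow in norm. Gronwall's inequality and Lemma 2 therefore give
$$|v^T\Phi_wg|\ge\exp(\mu T)\big(1-\ell-O(\mu/\delta)\big),\tag{10}$$
uniformly in $g$, $v$ and $T$.

Let $d$ be even, and let $a,a'$ be the constants of Lemma 2. Fix $\Theta$ and consider any $T$ with
$$T\ge\Theta\mu^{-2/3},\qquad \Theta^3>a\,a'^2.\tag{11}$$
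Take $\delta=c_1\mu^{1/3}$ with $\sqrt{a/\Theta}<c_1<\Theta/a'$. For small $\mu$, the left inequality gives $\tau_0+\tau\le T$, and the right one makes the bound (10) exceed 1. So all sampling times (11) are excluded, which proves (b).

Let $d$ be odd, with $c_0\sigma^2\le1/2$ for the constant $c_0$ of Lemma 2. Take $\delta=\mu^{1/3}$ and any $T\ge2c_0\sigma^2/\mu$. For small $\mu$ we have $\tau_0+\tau\le T$, and (10) is at least $\exp(2c_0\sigma^2)(1-c_0\sigma^2-o(1))>1$. This proves (c). ∎

*Remark 1.* The nonlinearity that defeats a scheme depends on the scheme, and the corresponding $x(0)$ is large. Parts (b) and (c) therefore limit guarantees of the form proved in [1]. They make no claim about one known nonlinearity with the master confined to a bounded attractor.

*Remark 2.* The last mode of (2) is stable and uncontrollable, which A2 permits. Its only role is to carry the master through parts of the graph of $\varphi$ that it has not yet visited. If time-varying nonlinearities $\varphi(y,t)$ are admitted in A1, this mode can be deleted. The same proof, without Lemma 3, then applies to a controllable and observable system of order $d$, with $\varphi=(L-w(t))y$ and $x\equiv0$.

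*Remark 3.* The covering coder filters $\varepsilon$ between samples. The lower bounds grant the same ability, and more, to the smaller alphabets. Equal spacing of the symbols is essential, since a burst of bits acts as one longer word.

## V. Example. Exact asymptotics for a third-order system

For $d=2$ the matrices (2) are
$$A=\begin{pmatrix}\mu&-1&0\\1&\mu&0\\0&0&-7L\end{pmatrix}-LBC,\qquad B=\begin{pmatrix}1\\-2\mu\\0\end{pmatrix},\qquad C=(1,0,1),\tag{12}$$
and $\beta(\lambda)=(\lambda+\mu)(\lambda+7L)$.

**Theorem 2.** *For system (1), (12) with any fixed $L>0$,*
$$\lim_{\mu\to0}\mu^{-2/3}R_2=(18L/\pi^4)^{1/3}.$$
*The limit is the same if only pulse schemes (7) are admitted.*

*Proof.* Put $\Theta_*=(\pi^4/(18L))^{1/3}$. For $d=2$, Lemma 2 gives $a\,a'^2=\Theta_*^3$, so the lower bound follows from (11).

For the upper bound, fix $0<\Theta<\Theta_*$. Choose $T=\Theta\mu^{-2/3}+O(1)$ with $T\equiv\pi/2\pmod\pi$. Put $\delta=\pi/\sqrt{2LT}$ and $\kappa=\delta^{2/3}$. Then $\mu=O(\delta^3)$ and
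$$\mu T/\delta\to(\pi/3)(\Theta/\Theta_*)^{3/2}<\pi/3.$$

Let $X_k=\xi(t_k)/M[k]$ and $X_k^+=X_k-\kappa s_kb$, where $b=(1,0)^T$. By Lemma 4, $\|\Phi_w\|\le1+O(\delta)$. As long as $|X_k|\le2$, equations (3), (7) and the choice of $M_0$ give
$$X_{k+1}=\Phi_wX_k^++O(\mu),\qquad |X_k^+|^2\le|X_k|^2-2\kappa|b^TX_k|+\kappa^2+O(\mu).$$
Call $k$ *good* if $|X_k|\le1/2$ or $|b^TX_k|\ge\delta^{1/6}$, and *bad* otherwise. For small $\mu$ the following three statements hold.

1. If $k$ is good and $|X_k|\le1+2\delta$, then $|X_{k+1}|\le1$. This is clear when $|X_k|\le1/2$. Otherwise the pulse removes at least $2\delta^{5/6}-o(\delta)$ from the squared norm, and all increases are $O(\delta)$.

2. If $|X_k|\le1$, then $|X_{k+1}|\le1+2\delta$. Indeed, $|X_k^+|\le1+o(\delta)$, and the exponent in Lemma 4 is at most $(\pi/3+\pi/6+o(1))\delta$.

3. If $|X_k|\le1$ and both $k$ and $k+1$ are bad, then $|X_{k+1}|\le1$. Indeed, the polar angles of $X_k^+$ and $\Phi_wX_k^+$ both equal $\pi/2+o(1)$ modulo $\pi$. By the choice of $T$, the phase shift in Lemma 4 satisfies $|\Delta|\ge\pi/2-o(1)$. Hence $\ln|X_{k+1}|\le\mu T-(\pi/3-o(1))\delta<0$.

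We have $|X_0|\le1$. By induction, for every $k$ either $|X_k|\le1$, or $k$ is good and $|X_k|\le1+2\delta$. So the scheme is synchronizing. Letting $\Theta\to\Theta_*$ completes the proof. ∎

In the plane, $r_3\le\sqrt3/2$ and $r_4\le1/\sqrt2$. Up to factors $1+o(1)$ as $\mu\to0$, Theorems 1 and 2 give the following rates for (12).

| Symbols per sample | Minimal rate, bit/s |
|---|---|
| 2 | $0.569\ldots\,L^{1/3}\mu^{2/3}$ |
| 3 | at most $11.02\,\mu$ |
| 4 | at most $5.78\,\mu$ |
| large $N$ | approaches $2\mu/\ln2\approx2.89\,\mu$ |

In particular, sending bits in pairs is better by an unbounded factor than sending them one at a time.

## VI. Conclusion

For passifiable Lurie systems with an unknown Lipschitz nonlinearity and an unrestricted master state, no alphabet size is optimal, even up to a constant factor. In the third-order example the sign coder of [1], with a pulse decoder, is asymptotically the best binary scheme. Yet one more symbol lowers the rate from order $\mu^{2/3}$ to order $\mu$.

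Two questions remain open: whether the exponent $2/3$ in Theorem 1(b) is exact for $d\ge4$, and what the exact constant is in Theorem 1(a) for a fixed $N$.

## Appendix A. The Lusternik–Schnirelmann theorem and Lemma 1

We use the following form of the Borsuk–Ulam theorem [13, Sec. 2.1]: *if $d$ closed sets cover the unit sphere of $\mathbb R^d$, then one of them contains two antipodal points.* The next lemma adapts the classical argument that a body of constant width cannot be split into $d$ parts of smaller diameter, which goes back to Lenz [14].

**Lemma 1.** *Let a finite family of points of $\mathbb R^d$ have width at least $D$ in every direction. If it is colored with at most $d$ colors, then two points of the same color are at distance at least $D$.*

*Proof.* Let $U_i$ be the set of unit vectors $v$ for which the maximum of $v^T\xi$ over the family is attained at a point of color $i$. These sets are closed and cover the sphere, so some $U_i$ contains a pair $\pm v$. The two corresponding points have color $i$, and their projections on $v$ differ by at least $D$. ∎

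## Appendix B. Lemma 2

Put $b(t)=\exp(-St)b$ and consider
$$\dot f=-w(t)\,b(t)b(t)^Tf.\tag{13}$$

**Lemma 2.** *For odd $d$, assume that $L\ge2$ and that $\sigma$ is small enough. There are constants $a,a',c_0>0$, with $c_0$ independent of $\sigma$, such that the following holds as $\delta\to0$, uniformly in $t_0$ and in unit vectors $g,v$. There is a piecewise constant gain $w:[t_0,t_0+\tau]\to\{0,2L\}$ with*
$$\tau\le(a+o(1))\delta^{-2},\qquad \int w\,dt=O(1/\delta),$$
*for which the solution of (13) with $f(t_0)=g$ satisfies $|v^Tf(t_0+\tau)|\ge1-\ell$. Here $\ell=(a'+o(1))\delta$ for even $d$, and $\ell=c_0\sigma^2+O(\delta)$ for odd $d$. For $d=2$ one may take $a=\pi^2/(2L)$ and $a'=\pi/3$.*

*Proof.* Let $f_o$ denote the first $2m$ coordinates of $f$. Let $\Omega$ be the unit sphere if $d$ is even, and its part $\{|f_o|\ge2\sigma\}$ if $d$ is odd.

**1. Zero crossings.** Let $f\in\Omega$, and let $v'$ be a unit vector orthogonal to $f$. We show that $b(t)^Tf$ has a simple zero $t_*>1$ with $b(t_*)^Tv'\ne0$.

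For suitable angles $\theta_j(t)=\omega_jt+\theta_j(0)$ we have $b(t)^Tf=P(\theta(t))$ and $b(t)^Tv'=P_1(\theta(t))$, where
$$P=\varrho_0+\sum_j\varrho_j\cos\theta_j,\qquad P_1=\alpha_0+\sum_j(\alpha_j\cos\theta_j+\alpha_j'\sin\theta_j).$$
Here $\varrho_j\ge0$ for $j\ge1$, and $|\varrho_0|<\sum_{j\ge1}\varrho_j$ because $f\in\Omega$.

Suppose that the required zero does not exist. By Kronecker's theorem the forward orbit $\theta(t)$ is dense in the torus. So $P_1$ vanishes at every point where $P=0$ and $\omega\cdot\nabla P\ne0$. Such points are dense in $Z=\{P=0,\ \nabla P\ne0\}$. Otherwise $\omega$ would be tangent to an open piece of $Z$, so $P$ would vanish on a segment of an orbit, and then identically, by analyticity and density. Thus $P_1=0$ on $Z$.

Take any $\nu\in(-1,1)^m$ with $\varrho_0+\sum\varrho_j\nu_j=0$. All $2^m$ points with $\cos\theta_j=\nu_j$ lie in $Z$. Changing the sign of one $\theta_j$ gives $\alpha_j'=0$. The affine function $\alpha_0+\sum\alpha_j\nu_j$ then vanishes on a nonempty open piece of the hyperplane $\varrho_0+\sum\varrho_j\nu_j=0$. So $P_1$ is a multiple of $P$. By observability $v'$ is a multiple of $f$, a contradiction.

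Simple zeros persist under perturbation, and $\Omega$ is compact and invariant under $\exp(St)$. Hence there are $\tau_1,c_2>0$ such that, for all such $f,v'$, every interval of length $\tau_1$ contains a zero $t_*$ of $b(t)^Tf$ at which
$$\alpha=\dot b(t_*)^Tf\quad\text{and}\quad\alpha'=b(t_*)^Tv'$$
are at least $c_2$ in absolute value.

**2. One pulse of the gain.** Normalize the current vector to $f\in\Omega$. Let the target be $v=f\cos\vartheta+v'\sin\vartheta$, where $\delta^{2/3}\le\vartheta\le\pi/2$. Keep $w=0$, except that $w=2L$ on one of the intervals $[t_*,t_*+\delta]$ and $[t_*-\delta,t_*]$.

On this interval the solution moves by $O(\delta^2)$, and its scalar product with $b(t)$ is $\alpha(t-t_*)+O(\delta^2)$. Integrating (13) and the identity $\frac d{dt}|f|^2=-2w(b(t)^Tf)^2$, we find that the new vector $f_1$ satisfies
$$f_1=f\mp L\alpha\delta^2b(t_*)+O(\delta^3),\qquad \ln|f_1|=-\tfrac23L\alpha^2\delta^3+O(\delta^4).$$
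With the appropriate choice of interval, the new angle to $v$ obeys
$$\cos\vartheta_1=\cos\vartheta+L|\alpha\alpha'|\delta^2\sin\vartheta+O(\delta^3).$$
Since $\vartheta_1-\vartheta=O(\delta^2)$ and $\vartheta\ge\delta^{2/3}$, it follows that
$$\vartheta-\vartheta_1=L|\alpha\alpha'|\delta^2+O(\delta^{7/3}).$$

**3. Even $d$.** Replacing $v$ by $-v$ if necessary, start with $\vartheta\le\pi/2$. Repeat the pulses until $\vartheta<\delta^{2/3}$. This takes $O(\delta^{-2})$ pulses, each within bounded time. The total loss of norm is $O(\delta)$, and the final cosine is $1-o(\delta)$. This proves the assertion for even $d$.

For $d=2$ we have $|\alpha|=|\alpha'|=1$, and successive zeros are $\pi+O(\delta^2)$ apart. At most $(1+o(1))\pi/(2L\delta^2)$ pulses are needed. Multiplying this number by $\pi$ and by $\frac23L\delta^3$ gives the stated $a$ and $a'$.

**4. Odd $d$.** Let $\Omega'=\{|f|=1,\ |f_o|\ge3\sigma\}$. If $g\notin\Omega'$, first apply $w=2L$ for a time $\tau_2$. Write $\exp(St)f=(\sigma\bar p,\xi_d)$. Then
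$$\dot{\bar p}=(S_o-2Lb_ob_o^T)\bar p-2Lb_o\xi_d,\qquad \dot\xi_d=-2L\sigma^2(b_o^T\bar p+\xi_d).$$
The matrix in the first equation is Hurwitz, $|\xi_d|\le1$, and initially $|\bar p|<3$. So $\bar p$ is bounded uniformly in $\sigma$, and $\xi_d=\pm1+O(\sigma^2)$ on any fixed time interval. For $\xi_d=\pm1$ the equilibrium of the first equation is $\pm2LS_o^{-1}b_o$, whose norm is at least $2L\ge4$. Thus for a large fixed $\tau_2$ and all small $\sigma$ we reach $|\bar p|\ge3$. The direction of $f$ is then in $\Omega'$, and the loss of norm is $O(\sigma^2)$.

The set $\Omega'$ is connected, and $v$ is within angle $O(\sigma)$ of a point $\bar v\in\Omega'$. Join the current direction to $\bar v$ by a chain in $\Omega'$ with angular steps at most $\sigma/2$. The length of the chain can be bounded in terms of $\sigma$ alone. Use its points as successive targets, approaching each to within $\delta^{2/3}$. The direction of $f$ stays within angle $\sigma$ of the current target, hence in $\Omega$, so part 2 applies throughout. This takes $O(\delta^{-2})$ pulses and loses $O(\delta)$ of the norm. The final cosine with $v$ is $1-O(\sigma^2)-o(\delta)$. ∎

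## Appendix C. Lemma 3

Put $G=S+(\mu+\gamma)I$ and $p_*=\mu\int_1^2\exp(-Gt)b_\mu\,dt$. A piecewise continuous function $w:[0,T]\to[0,2L]$ is a *block* if it vanishes on $[0,1]$ and the solution of
$$\dot p=Gp-w\,(1+b^Tp)\,b_\mu\tag{14}$$
with $p(0)=p_*$ satisfies $|b|\,|p(t)|\le1/2$ on $[0,T]$ and $p(T)=p_*$.

**Lemma 3.** *Let $\mu$ be small and $T\ge\tau_0=2+(2/\gamma)\ln(1/\mu)$.*

*(i) Every piecewise continuous $w:[0,T]\to[0,2L]$ that vanishes on $[0,\tau_0)$ becomes a block after being redefined on $(1,2]$ with values in $[0,2\mu]$.*

*(ii) Let $w$ be a concatenation of $J$ blocks and let $Y>0$. There is $\varphi(y)=Ly-\psi(y)$ satisfying A1 such that the master started at $x(0)=-YA_+^{-1}(p_*^T,1)^T$ satisfies, almost everywhere on $[0,JT]$,*
$$\dot y_1(t)\le-\tfrac12Y\exp(-\gamma t),\qquad \psi'(y_1(t))=w(t).$$
*Moreover, $\psi(y_1(0))=0$ and $\psi'=0$ outside $y_1([0,JT])$. For given $Y$, the motion of the master on $[0,t]$ depends only on the restriction of $w$ to $[0,t]$.*

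*Proof.* (i) Solve (14) backward from $p(T)=p_*=O(\mu)$ down to $t=2$. On the sphere $|p|=1/(2|b|)$, the derivative of $|p|$ in reversed time is at most $-\gamma/(2|b|)+3L|b_\mu|$, which is negative for small $\mu$. So $|b|\,|p|\le1/2$ on $[2,T]$. Since $w=0$ on $(2,\tau_0)$, we have $|p(2)|\le\mu^2$.

On $(1,2]$ regard $\nu=w(1+b^Tp)$ as the input of the linear equation $\dot p=Gp-b_\mu\nu$. Then
$$p(0)=\exp(-2G)p(2)+\int_1^2\exp(-Gt)b_\mu\nu(t)\,dt.$$
The controllability Gramian of $(G,b_\mu)$ has a bounded inverse as $\mu\to0$. So there is a continuous $\nu=\mu+O(\mu^2)$ for which $p(0)=p_*$. With this input $p=O(\mu)$ on $[0,2]$, and $w=\nu/(1+b^Tp)$ lies in $[0,2\mu]$.

(ii) Let $p$ solve (14) with $p(0)=p_*$. It returns to $p_*$ after each block, so $|b^Tp|\le1/2$ on $[0,JT]$. Put
$$V(t)=-Y\exp(-\gamma t)\,(p(t)^T,1)^T,\qquad x(t)=x(0)+\int_0^tV(s)\,ds.$$
Equation (14) says that $\dot V=(A_+-wBC)V$. For $y_1=Cx$ we have
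$$\dot y_1=-Y\exp(-\gamma t)(1+b^Tp)\le-\tfrac12Y\exp(-\gamma t).$$
Thus $y_1$ is strictly decreasing, and the conditions in the statement define $\psi$. Since $0\le\psi'\le2L$, A1 holds.

The functions $V$ and $A_+x-B\psi(y_1)$ agree at $t=0$ and have the same derivative almost everywhere. Hence $\dot x=A_+x-B\psi(y_1)=Ax+B\varphi(y_1)$. The last assertion holds because $p$ solves (14) forward from a fixed point. ∎

## Appendix D. Lemma 4

**Lemma 4.** *Let $d=2$, $T\to\infty$, $\mu=O(T^{-3/2})$ and $\delta=\pi/\sqrt{2LT}$. Write a nonzero solution of (4) as $\xi=r(\cos\theta,\sin\theta)^T$ with continuous $\theta$, and put $\Delta=\theta(T)-\theta(0)-T$. Then, uniformly over all measurable gains $w(t)\in[0,2L]$,*
$$\ln\frac{r(T)}{r(0)}\le\mu T+\Big(\frac\pi6+o(1)\Big)\delta-(1-o(1))\,\delta|\Delta|.$$

*Proof.* Since $b_\mu=(1,-2\mu)^T$,
$$\dot r/r=\mu-w\cos\theta\,(\cos\theta-2\mu\sin\theta),\qquad \dot\theta=1+w\cos\theta\,(\sin\theta+2\mu\cos\theta).$$
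Choose $s=\pm1$ with $s\Delta=|\Delta|$. Then
$$\dot r/r-\mu+s\delta(\dot\theta-1)=wF(\theta),\tag{15}$$
where
$$F(\theta)=(s\delta+2\mu)\sin\theta\cos\theta-(1-2s\mu\delta)\cos^2\theta.$$
The function $F$ is positive only on a $\pi$-periodic family of intervals. Each has length $(1+o(1))\delta$ and has one end at a zero of $\cos\theta$. The integral of $F$ over each interval is $(1+o(1))\delta^3/6$.

On and near these intervals $\dot\theta=1+O(\delta)>0$. So each interval is passed at most once, in the increasing direction, and at most $(T+|\Delta|)/\pi+2$ of them are met. Integrating (15) gives
$$\ln\frac{r(T)}{r(0)}-\mu T+\delta|\Delta|\le(1+o(1))\frac{L\delta^3}3\Big(\frac{T+|\Delta|}\pi+2\Big).$$
It remains to note that $L\delta^3T/(3\pi)=\pi\delta/6$. ∎
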